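# Generalized Semi-Infinite Programming: on the generic reduction of nested inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimization problems whose constraint is built from smooth inequalities by conjunctions, disjunctions and any number of alternating quantifiers with locally bounded ranges. For an open and dense set of defining functions we prove that a "Nested Reduction Ansatz" holds at every Karush–Kuhn–Tucker point on the boundary. Finitely many scenarios are active there, and the closure of the feasible set is locally described by a finite disjunctive program. Two counterexamples, both stable under perturbations, mark the limits of this result. With two quantifiers, the disjunctions may be needed even at a local minimizer. With lower level equality constraints, the Karush–Kuhn–Tucker condition and the reduction may both fail at a local minimizer, already for one quantifier.

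**Keywords** Semi-Infinite Programming · Multistage robust optimization · Reduction Ansatz · Genericity

**AMS Subject Classification** 90C34 · 90C31 · 90C46 · 90C47

## 1 Introduction and the main results

We consider nested semi-infinite problems

$$NSIP\colon\quad \text{minimize } f(x)\quad\text{s.t.}\quad x\in M:=\{x\in\mathbb R^n\mid \Phi(x)\},$$

where the statement $\Phi$ is composed of finitely many inequalities by means of "and", "or", "for all" and "there exists". A typical constraint is

$$\forall y_1\in Y_1(x)\ \ \exists y_2\in Y_2(x,y_1)\ \ \forall y_3\in Y_3(x,y_1,y_2)\ \dots:\quad g_k(x,y_1,\dots,y_q)\ge0,\ \ k=0,\dots,s, \tag{1}$$

with sets $Y_i$ given by inequalities. The simplest case is the generalized semi-infinite problem (GSIP), with the constraint

$$g_0(x,y)\ge0\quad\text{for all } y\in Y(x):=\{y\in\mathbb R^m\mid g_k(x,y)\le0,\ k=1,\dots,s\}. \tag{2}$$

A second quantifier appears when one may react to the uncertain parameter. This happens in process design under uncertainty [10], in adjustable robust optimization [1], and in semi-infinite programs with existence constraints [4]. Each further round of observation and reaction adds two quantifiers.

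The basic structural question is whether such a problem is generically a finite one near its solutions. For GSIP the answer is known. Günzel, Jongen and Stein described the closure $\overline M$ [7] (see also [6]), introduced the Symmetric Reduction Ansatz [8], and proved that it holds generically at all local minimizers [9]. Near these points $\overline M$ is the feasible set of an ordinary nonlinear program. Jongen and Shikhman [13] obtained a disjunctive reduction at all Karush–Kuhn–Tucker (KKT) points and showed that it is generic and stable. In singularity theory, Matov [14] studied germs of generic maximum and minimax functions up to homeomorphism. We are not aware of a generic reduction theorem for (1) with two or more quantifiers.

The theorems for GSIP cannot be applied to one quantifier after another. Eliminating the innermost variable leaves a nonsmooth function. Its smooth pieces share constraints, so their gradients satisfy linear relations that no perturbation of the data removes. We identify a weaker structure, called a frame, which survives every elimination, and we apply transversality to the whole tree of active scenarios at once. The symmetric treatment of all inequalities and the counting of degrees of freedom are ideas from [8,9]. The use of vertices of a multiplier polytope follows [9,13].

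To be precise, a *formula* $\Psi(p)$ is either an *atom*, $g(p)\ge0$ or $g(p)>0$, or one of the expressions

$$\bigwedge_{i}\ \forall y\in\mathbb R^{m_i}:\Psi_i(p,y)\quad(\text{universal}),\qquad\quad \bigvee_{i}\ \exists y\in\mathbb R^{m_i}:\Psi_i(p,y)\quad(\text{existential}),$$

where $i$ runs through a finite nonempty set and the $\Psi_i$ are formulas. The choice $m_i=0$ gives plain conjunctions and disjunctions. For example, (2) reads $\forall y:(g_0\ge0\vee g_1>0\vee\dots\vee g_s>0)$. We write $\Psi^>$ and $\Psi^\ge$ for the formula with all atoms made strict and nonstrict, respectively.

Each atom has its own function, which depends on $x$ and on all variables quantified above it. These functions and $f$ are the *problem data*. They are of class $C^d$, $2\le d<\infty$, and we use the strong (Whitney) $C^c$-topologies, $c\le d$, see [11]. As in [9], genericity refers to all of these functions, including those that describe the sets $Y_i$.

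**Assumption A** In every universal subformula the mappings $p\mapsto\{y\mid\Psi_i^>(p,y)\text{ is false}\}$ are locally bounded. In every existential subformula the mappings $p\mapsto\{y\mid\Psi_i^\ge(p,y)\text{ is true}\}$ are locally bounded.

For (1) this holds if the mappings $Y_i$ are locally bounded. The set $\mathcal A$ of data satisfying Assumption A is $C^0$-open, see Sect. 2.1.

**Theorem 1 (Main result)** *Fix the logical form of $\Phi$ and all dimensions. There is a $C^2$-open and $C^d$-dense subset $\mathcal Y$ of $\mathcal A$ such that the following holds for all data in $\mathcal Y$.*

(*i*) *We have $\overline M=\{x\mid\Phi^\ge(x)\}$, and every local minimizer of $f$ on $\overline M$ is a KKT point.*

(*ii*) *The Nested Reduction Ansatz holds at every KKT point $\bar x\in\partial\overline M$. In particular, finitely many scenarios are active, and on a neighborhood $U$ of $\bar x$*

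$$\overline M\cap U=\bigcup_{I\in\mathcal I}\{x\in U\mid z(x)\ge0\ \text{ for all } z\in I\}. \tag{3}$$

*Here the $I$ are subfamilies of a finite family $Z$ of $C^d$-functions vanishing at $\bar x$, and $0\notin\operatorname{conv}\{Dz(\bar x)\mid z\in Z\}$.*

(*iii*) *The KKT points are isolated and persist under small $C^2$-perturbations. Each of them, together with its scenarios and multipliers, solves a finite square system with nonsingular Jacobian. At every local minimizer, $f$ grows at least quadratically on $\overline M$.*

(*iv*) *Let $\Phi$ be universal without further universal subformulas. Then at every local minimizer $\bar x\in\partial\overline M$ one family $I$ suffices in (3), and $\bar x$ is a nondegenerate minimizer of the resulting nonlinear program.*

Local minimizers on $M$ are also local minimizers on $\overline M$, so they are covered. For GSIP, Assertion (iv) recovers the result of [9]. The next theorem shows that it does not extend to two-stage problems.

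**Theorem 2** *Consider (1) with $q=2$, $x\in\mathbb R^{12}$, $y_1\in\mathbb R^4$, $y_2\in\mathbb R$ and $s=4$. For a nonempty $C^1$-open set of data in $\mathcal A$, some $\bar x\in M$ is a strict local minimizer on $\overline M$ at which the tangent cone of $\overline M$ is not convex.*

Near such a point, $\overline M$ has no description by finitely many smooth inequalities satisfying the Mangasarian–Fromovitz Constraint Qualification (MFCQ).

The GSIP model of [12] also admits equations in the lower level. For this model the theorem of [9] does not carry over.

**Theorem 3** *Add equations $h(x,y)=0$ to the description of $Y(x)$ in (2). For $m=12$, eleven equations and suitable $n,s$, there is a nonempty $C^2$-open set of data with locally bounded $Y$ and the following property. Some $\bar x\in M$ is a strict local minimizer on $\overline M$, exactly one $\bar y\in Y(\bar x)$ satisfies $g_0(\bar x,\bar y)=0$, and*

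(*i*) *$D_yh(\bar x,\bar y)=0$;*

(*ii*) *$Df(\bar x)$ is not a linear combination of the $x$-gradients of the $h_j$ and the active $g_k$ at $(\bar x,\bar y)$;*

(*iii*) *the tangent cone of $\overline M$ at $\bar x$ lies in a proper subspace, so no description as in Theorem 1(ii) exists.*

This resembles the persistence of multiple eigenvalues at minimizers of the spectral abscissa [2]. There the perturbations respect a matrix structure, whereas here they are arbitrary.

Section 2 defines KKT points and the Nested Reduction Ansatz. Theorem 1 is proved in Sect. 3, and Theorems 2 and 3 in Sect. 4.

## 2 Preliminaries

### 2.1 Karush–Kuhn–Tucker points

Let Assumption A hold. Choose smooth radii $\rho_i(p)>0$ such that the sets in Assumption A lie in $\{|y|<\rho_i(p)\}$. The *value function* $\psi$ of an atom is its function $g$. For a universal formula put

$$\psi(p):=\min_i\ \min_{|y|\le\rho_i(p)}\psi_i(p,y),$$

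and for an existential formula replace both minima by maxima. By induction, $\psi$ is locally Lipschitz and

$$\Psi^>(p)\iff\psi(p)>0,\qquad\quad \Psi^\ge(p)\iff\psi(p)\ge0. \tag{4}$$

On $\{|y|\ge\rho_i(p)\}$ the function $\psi_i$ is positive in the universal case and negative in the existential case. These strict inequalities survive small perturbations in the strong $C^0$-topology. Hence $\mathcal A$ is open, and the same radii serve for all nearby data.

A *vertex* is a pair $a=(\Psi,\bar p)$ consisting of a subformula and a *position* with $\psi(\bar p)=0$. We write $\psi_a$ for this value function. The *successors* of $a$ are the vertices $(\Psi_i,(\bar p,\bar y))$. They correspond to the points where the minimum or maximum is attained, and they satisfy $|\bar y|<\rho_i(\bar p)$.

If $\psi_\Phi(x)=0$, repeated passage to successors generates the *active tree* $T(x)$ with root $(\Phi,x)$. Its leaves belong to atoms and are the *active scenarios*. Define $V(a):=\{Dg(\bar p)\}$ for an atom, and otherwise

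$$V(a):=\operatorname{conv}\{v\mid (v,0)\in V(b)\text{ for some successor } b \text{ of } a\}.$$

We abbreviate $V(x):=V(\Phi,x)$.

A *scenario tree* at $a$ is a finite tree of iterated successors with root $a$ whose leaves belong to atoms. Give each of its vertices $b\ne a$ its own copy $y_b$ of the quantified variable, and put $\xi:=(p,(y_b)_b)$. Each leaf $\ell$ defines a function $G_\ell(\xi)$, namely its atom function evaluated at the variables on the path to $\ell$. Weights $w_\ell$ on the leaves are *balanced* if, at the given positions,

$$\sum_\ell w_\ell\,D_{y_b}G_\ell=0\quad\text{for all } b\ne a. \tag{5}$$

Let $\partial$ denote Clarke's subdifferential. We use two of its properties: it is the convex hull of all limits of gradients, and a partial subdifferential is contained in the projection of the full one [3, Theorem 2.5.1, Proposition 2.3.16].

**Lemma 4** *Let $a=(\Psi,\bar p)$ be a vertex.*

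(*i*) *$V(a)$ consists of the vectors $\sum_\ell w_\ell D_pG_\ell$ given by scenario trees at $a$ with positive balanced weights of sum one.*

(*ii*) *$\partial\psi_a(\bar p)\subset V(a)$.*

(*iii*) *For every successor $b$, the set $V(b)$ contains a vector $(v,0)$.*

(*iv*) *$V$ is locally bounded and has a closed graph with respect to the position and to $C^1$-convergence of the data on compact sets, the radii being fixed.*

*Proof* ad (i): Use induction. Since $V(b)$ is convex, terms belonging to the same successor can be merged.

ad (ii): Let $p^j\to\bar p$ and $D\psi_a(p^j)\to v$. Along a subsequence, optimal pairs $(i,y^j)$ converge to a successor $b$. For large $j$, the function $\psi_i(p,y)-\psi_a(p)$ has an unconstrained local extremum at $(p^j,y^j)$. Hence $(D\psi_a(p^j),0)\in\partial\psi_i(p^j,y^j)$. Passing to the limit and using induction gives $(v,0)\in V(b)$.

ad (iii): The function $\psi_b(\bar p,\cdot)$ has a local extremum at the position of $b$. So $\partial\psi_b$ contains a vector $(v,0)$ there, and (ii) applies.

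ad (iv): By Carathéodory's theorem a fixed number of successors suffices in the definition of $V$. Their positions are bounded, and limits of successors are successors. Now use induction. □

**Definition 5** A point $x$ with $\psi_\Phi(x)\ge0$ is a *KKT point* if $Df(x)=0$, or if $\psi_\Phi(x)=0$ and $Df(x)$ is a positive multiple of an element of $V(x)$.

By Lemma 4(i), the second alternative says that some scenario tree and some $w>0$ solve the square system

$$D_\xi\Big(f-\sum_\ell w_\ell G_\ell\Big)=0,\qquad G_\ell=0\ \text{ for all leaves } \ell. \tag{6}$$

For GSIP this is the KKT condition of [9].

### 2.2 The elimination of one quantifier

For later use, all functions in the rest of Sect. 2 may depend on a parameter $\theta$ from a metric space, continuously together with their derivatives up to order two. We suppress $\theta$. Neighborhoods include this parameter, and derivatives do not.

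A *manifold of codimension $r$* is the local zero set of $r$ functions with independent derivatives. If one such manifold is contained in another of the same codimension, the two agree near the base point, since both are graphs over the same coordinates.

For a family $Z$ of function germs, $DZ$ and $D_yZ$ denote the families of full and partial gradients at the base point.

**Definition 6** A finite nonempty family $Z$ of $C^d$-germs vanishing at the base point is a *frame of rank $r$* if $\dim\operatorname{aff}DZ=r$ and the *ridge* $R(Z)$, the set where all members have the same value, is a manifold of codimension $r$.

A frame may have many more than $r+1$ members. However, any $r+1$ members with affinely independent gradients already have the ridge $R(Z)$. At points of the ridge, their gradients affinely span those of all members.

Let $Z$ be a frame of rank $r$ at $(\bar p,\bar y)$, where $\bar y\in\mathbb R^m$, and put $\kappa:=\min(r,m)$. Our first condition replaces linear independence and strict complementarity.

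**(R1)** The origin lies in $\operatorname{conv}D_yZ$, but not in the convex hull of $\kappa$ or fewer of these vectors.

A *basis* is a subfamily $J$ with $\kappa+1$ members and $0\in\operatorname{conv}D_yJ$. Note that $\dim\operatorname{aff}D_yZ\le\kappa$. Hence, by (R1) and Carathéodory's theorem, every subfamily $I$ with $0\in\operatorname{conv}D_yI$ contains a basis. Moreover, the partial gradients of a basis are affinely independent, and they represent the origin with positive weights $\bar\lambda_z$.

**(R2)** For every basis $J$, the form $\sum_{z\in J}\bar\lambda_zD^2_yz$ is nondegenerate on $\{\eta\mid D_yz\,\eta=0,\ z\in J\}$.

We call $Z$ *regular* if (R1) and (R2) hold. Then for each basis $J$ the system

$$z(p,y)=t\ \ (z\in J),\qquad \sum_{z\in J}\lambda_zD_yz(p,y)=0,\qquad\sum_{z\in J}\lambda_z=1 \tag{7}$$

has a nonsingular Jacobian with respect to $(y,t,\lambda)$. Denote its local solution by $(y_J(p),z_J(p),\lambda(p))$. Differentiation gives

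$$Dz_J(p)=\sum_{z\in J}\lambda_z(p)\,D_pz(p,y_J(p)), \tag{8}$$

so $z_J$ is again of class $C^d$. Let $\widehat Z$ be the family of all $z_J$.

**Lemma 7** *Let $Z$ be a regular frame. Near the base point the following holds.*

(*i*) *Let the members of $I\subset Z$ have the common value $t$ at $(p,y)$, and let $(v,0)\in\operatorname{conv}\{Dz(p,y)\mid z\in I\}$. Then $I$ contains a basis, $(y,t)=(y_J(p),z_J(p))$ for all bases $J\subset I$, and $v\in\operatorname{conv}\{Dz_J(p)\mid J\subset I\}$.*

(*ii*) *$\widehat Z$ is a frame of rank $r-\kappa$, and*

$$\operatorname{conv}D\widehat Z=\{v\mid(v,0)\in\operatorname{conv}DZ\}. \tag{9}$$

*For $p\in R(\widehat Z)$ all $y_J(p)$ coincide, and $(p,y_J(p))\in R(Z)$.*

*Proof* ad (i): There are finitely many subfamilies, and having the origin in the convex hull is a closed condition. Thus $0\in\operatorname{conv}D_yI$ at the base point, and $I$ contains a basis. Let $J\subset I$ be any basis.

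*Case 1* ($r\ge m$) The $m+1$ equations $z=t$, $z\in J$, already determine $(y,t)$. The convex weights on $I$ that annihilate the partial gradients at $(p,y)$ form a polytope. The support of each of its vertices has at most $m+1$ elements and contains a basis, so it is a basis. Now (8) gives the claim about $v$.

*Case 2* ($r<m$) Here $J$ has $r+1$ members with affinely independent gradients. Hence $(p,y)\in R(Z)$, and $(v,0)$ is an affine combination of the $Dz(p,y)$, $z\in J$. Its coefficients solve (7), and they are close to $\bar\lambda$ by affine independence of $D_yJ$. Therefore $(y,t,v)=(y_J,z_J,Dz_J)(p)$.

ad (ii): Formula (9) follows from (i) and (8). The origin is a relative interior point of the $\kappa$-dimensional polytope $\operatorname{conv}D_yZ$, so the fibre (9) has dimension $r-\kappa$.

Fix a basis $J$ and put $R':=\{p\mid(p,y_J(p))\in R(Z)\}$. If $r\le m$, this is a full neighborhood of $\bar p$. If $r>m$, the graph of $y_J$ is the ridge of $J$. Extending $J$ to $r+1$ members with affinely independent gradients then shows that $R'$ is a manifold of codimension $r-m$.

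By (i) with $I=Z$, the pairs $(y_{J'},z_{J'})$ of all bases $J'$ coincide on $R'$. Thus $R'\subset R(\widehat Z)$. In turn, $R(\widehat Z)$ lies in the ridge of $r-\kappa+1$ members of $\widehat Z$ with affinely independent gradients. That ridge is a manifold of the same codimension as $R'$, so all three sets agree. □

### 2.3 The Nested Reduction Ansatz

Consider a scenario tree at $(\Phi,\bar x)$. We say that *LICQ* holds if the gradients $D_\xi G_\ell$ are linearly independent. Starting from the leaves, define

$$Z_\ell:=\{G_\ell\},\qquad Z_a:=\bigcup_{b\text{ successor of }a}\widehat Z_b,$$

where $\widehat Z_b$ arises by eliminating $y_b$. The construction continues as long as the $Z_b$ are regular frames.

Let $W_a$ be the polytope of nonnegative balanced weights of sum one for the subtree with root $a$. Below, $p$ denotes the position variable of $a$.

**Lemma 8** *Assume LICQ, and let the $Z_b$ be regular frames for all $b$ strictly below $a$. Then $Z_a$ is a frame of rank $\dim W_a$, and $0\notin\operatorname{aff}DZ_a$. There are weights $w^z$, $z\in Z_a$, with*

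$$Dz=\sum_\ell w^z_\ell D_pG_\ell,\qquad W_a=\operatorname{conv}\{w^z\mid z\in Z_a\}.$$

*They depend only on the derivatives $D_{y_b}G_\ell$ with $b$ strictly below $a$.*

*Proof* For $w\in\operatorname{span}W_a$, only the $p$-components of $\sum w_\ell D_\xi G_\ell$ can be nonzero. By LICQ, the map $w\mapsto\sum w_\ell D_pG_\ell$ is therefore injective on this span.

Proceed by induction and put $w^{z_J}:=\sum_{z\in J}\bar\lambda_zw^z$. By (9) and injectivity at a successor $b$, the $w^z$ with $z\in\widehat Z_b$ have the convex hull $\{w\in W_b\mid\sum w_\ell D_{y_b}G_\ell=0\}$. For different successors these polytopes have disjoint supports, and $W_a$ is the convex hull of their union. Since weights sum to one, injectivity also gives $0\notin\operatorname{aff}DZ_a$.

Choose in each $\widehat Z_b$ a maximal subfamily with affinely independent gradients. All chosen gradients together are linearly independent, and their number is $\dim W_a+1$. Where the chosen members coincide, all members of $Z_a$ coincide. Hence $Z_a$ is a frame of the stated rank. □

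Lemmas 7 and 8 make no use of optimality. They apply to any finite tree of germs $G_\ell$ vanishing at their base points.

**Definition 9 (Nested Reduction Ansatz)** The Nested Reduction Ansatz holds at a point $\bar x$ with $\psi_\Phi(\bar x)=0$ if $T(\bar x)$ is finite, LICQ holds for $T(\bar x)$, and $Z_b$ is regular at every vertex $b$ other than the root.

Under this Ansatz, (9) gives $V(a)=\operatorname{conv}DZ_a$ for all vertices.

**Lemma 10 (Reduction Lemma)** *Let the Ansatz hold at $\bar x$, and let $a=(\Psi,\bar p)$ belong to $T(\bar x)$. For $p$ near $\bar p$ the following holds.*

(*i*) *$\psi_a$ is obtained from the members of $Z_a$ by finitely many maxima and minima.*

(*ii*) *If $\psi_a(p)=0$, then $V(\Psi,p)\subset\operatorname{conv}\{Dz(p)\mid z\in Z_a,\ z(p)=0\}$.*

(*iii*) *If all members of $Z_a$ vanish at $p$, the active tree below $(\Psi,p)$ has the same shape as the one below $a$, with positions depending continuously on $p$. Its frames consist of the same functions, and those below its root are regular.*

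*Proof* We use induction. Let $a$ be universal; the existential case follows by changing signs. Take small closed balls $B_b$ around the points $\bar y_b$ of the finitely many successors. Then $\psi_b(\bar p,\cdot)>0$ on $B_b\setminus\{\bar y_b\}$, and by compactness

$$\psi_a(p)=\min_b\ \min_{y\in B_b}\psi_b(p,y)$$

for $p$ near $\bar p$. All optimal points are close to the $\bar y_b$.

ad (i): By induction and distributivity, $\psi_b=\min_I\phi_I$, where $\phi_I:=\max_{z\in I}z$ for certain $I\subset Z_b$. Each $\phi_I(\bar p,\cdot)$ has the unique minimizer $\bar y_b$ on $B_b$. So the minimizers of $\phi_I(p,\cdot)$ are interior points close to $\bar y_b$. Apply Lemma 7(i) to the members that attain the maximum at such a point. It shows that the minimal value is $z_J(p)$ for some basis $J\subset I$. We claim

$$\min_{y\in B_b}\phi_I(p,y)=\max_{J\subset I}z_J(p). \tag{10}$$

If $r\le m$, all $z_J$ coincide. If $r>m$, the origin is an interior point of $\operatorname{conv}D_yJ$ for each basis $J$. Then $\bar y_b$ is also the unique minimizer of $\phi_J(\bar p,\cdot)$ on the small ball $B_b$, and the same argument gives $\min_y\phi_J(p,y)=z_J(p)$. Since $\phi_I\ge\phi_J$ for $J\subset I$, we obtain (10), and hence (i).

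ad (ii): Apply the induction hypothesis at each successor of $(\Psi,p)$, and then Lemma 7(i) with $t=0$.

ad (iii): By Lemma 7(ii), the point $y_b(p):=y_J(p)$ is independent of $J$, and all members of $Z_b$ vanish at $(p,y_b(p))$. By (i), this is the position of a successor. It is the only one belonging to $B_b$, by Lemma 4(iii), the induction hypothesis (ii) and Lemma 7(i).

Ranks are constant along ridges. A subfamily with the origin in the convex hull of its partial gradients at the new position had this property at the old one. Each old basis remains a basis, because $\lambda(p)>0$. Thus the bases are unchanged and (R1) persists. Condition (R2) persists by continuity. □

**Definition 11** A KKT point $\bar x$ with $\psi_\Phi(\bar x)>0$ is *nondegenerate* if $D^2f(\bar x)$ is nonsingular. A KKT point with $\psi_\Phi(\bar x)=0$ is *nondegenerate* if the Nested Reduction Ansatz holds, (6) holds for the whole tree $T(\bar x)$ with $w>0$, and the root frame $Z$, of rank $r$, satisfies:

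**(N1)** $Df(\bar x)$ is not a nonnegative combination of $r$ or fewer vectors from $DZ$.

**(N2)** $\bar x$ is a nondegenerate critical point of $f$ on $S:=\{x\mid z(x)=0\text{ for all } z\in Z\}$.

Since $0\notin\operatorname{aff}DZ$, the set $S$ is a manifold of codimension $r+1$. Any $r+1$ members with linearly independent gradients define it. Carathéodory's theorem and (N1) give the following fact.

**(∗)** If $Df(\bar x)\in\operatorname{cone}DI$ for some $I\subset Z$, then $I$ contains $r+1$ members that define $S$ and whose gradients represent $Df(\bar x)$ with positive coefficients.

## 3 Proof of the main result

Let $\mathcal Y$ consist of the data in $\mathcal A$ for which all KKT points are nondegenerate and $0\notin V(x)$ whenever $\psi_\Phi(x)=0$.

### 3.1 Proof of density

A *shape* is a finite tree labelled by subformulas, as a scenario tree at $\Phi$ would be, but without positions. There are countably many shapes. Fix one, with leaf set $L$ and variables $\xi\in\mathbb R^N$.

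Call $\xi$ *admissible* if any two successors of a vertex that carry the same label have different positions. Every scenario tree is admissible. For admissible $\xi$, different leaves of the same atom have different positions, as one sees at the vertex where their paths separate.

Let $\mathcal J$ be the vector space of tuples consisting of a 2-jet for $f$ and a 2-jet for each leaf, in the variables of that leaf. The data assign an element of $\mathcal J$ to every $\xi$. We need a form of multijet transversality, cf. [5].

**Lemma 12** *Let $E\subset\mathcal J$ be semialgebraic of codimension greater than $N$. For a residual set of $C^\infty$-data, no admissible $\xi$ has its jets in $E$.*

*Proof* Taking the closure of $E$ does not change its dimension. Avoiding this closure on a compact set of admissible $\xi$ is an open condition.

To see that it is dense, perturb the data by polynomials of a fixed large degree, cut off outside a large ball. They interpolate arbitrary 2-jets at the distinct positions. Hence the map from pairs ($\xi$, perturbation) to $\mathcal J$ is a submersion. The preimage of $\overline E$ is a finite union of manifolds of smaller dimension than the space of perturbations, so its projection to that space is a null set. Finally, exhaust the admissible set by countably many compact sets. □

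Generically, $f$ has no degenerate critical points. We next exclude three situations at points with $\psi_\Phi(x)=0$.

(a) *$0\in V(x)$.* By Lemma 4(i), some scenario tree satisfies $\sum w_\ell D_\xi G_\ell=0$ with positive weights of sum one.

(b) *$Df(x)=0$.* Since $V(x)\ne\emptyset$, some scenario tree in addition satisfies (5) with positive weights of sum one.

(c) *System (6) holds with $w>0$ for a scenario tree $T_0\ne T(x)$.* Then some vertex of $T_0$ has a successor $b\notin T_0$. By Lemma 4(i) and (iii), there is a scenario tree $T_1$ at $b$ with positive balanced weights $w'$ of sum one and $\sum w'_\ell D_{y_b}G_\ell=0$. Consider the tree $T_0\cup T_1$.

In each case, for fixed weights, the jets satisfy the $|L|$ equations $G_\ell=0$ and one linear equation for each of the $N$ variables. These equations are nontrivial and involve disjoint sets of jet coordinates. The weights contribute only $|L|-1$ parameters. So the jets lie in a semialgebraic set of codimension at least $N+1$, and Lemma 12 excludes (a)–(c).

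Consequently, for generic data, every KKT point with $\psi_\Phi(x)=0$ has a finite active tree, and (6) holds for that whole tree with $w>0$. For a given shape let

$$\mathcal K:=\{(j,w)\in\mathcal J\times\mathbb R^L_{>0}\mid (6)\text{ holds}\}.$$

This is a semialgebraic manifold of dimension $\dim\mathcal J-N$. Where LICQ fails, the fibres of the projection $\mathcal K\to\mathcal J$ have positive dimension. The image of this part therefore has codimension greater than $N$. Let $\mathcal K_0$ be the remaining open part of $\mathcal K$.

**Lemma 13** *The pairs in $\mathcal K_0$ for which all frames below the root are regular and (N1), (N2) hold form a dense semialgebraic subset.*

*Proof* By (7) and (8), the 2-jet of $z_J$ is a rational function of the 2-jets of the members of $J$. Hence all conditions depend only on the jets, and they do so semialgebraically.

To prove density, represent the jets by quadratic polynomials. We treat the vertices other than the root one at a time, descendants first. Suppose that $b$ is next. By Lemma 8, $Z_b$ is a frame of rank $r=\dim W_b$. Consider the linear map

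$$A\omega:=\sum_\ell\omega_\ell D_{y_b}G_\ell\in\mathbb R^m$$

on weights $\omega$ for the leaves below $b$. We have $D_{y_b}z=Aw^z$. The normalized restriction $\bar\omega$ of $w$ to these leaves is positive, belongs to $W_b$, and satisfies $A\bar\omega=0$.

Choose a positive $\omega'\in W_b$ close to $\bar\omega$ that is not in the convex hull of $r$ or fewer of the $w^z$. This is possible because these hulls have dimension less than $r$. For $I\subset Z_b$ with $|I|\le\kappa$, put

$$E_I:=\operatorname{span}\{w^z-\omega'\mid z\in I\}.$$

These finitely many spaces have dimension at most $m$. They lie in the hyperplane $\{\sum\omega_\ell=0\}$, which does not contain $\omega'$. Hence there is a map $A'$ close to $A$ that vanishes at $\omega'$ and is injective on every $E_I$.

If $A'\omega=0$ for some $\omega\in\operatorname{conv}\{w^z\mid z\in I\}$, then $\omega-\omega'\in E_I\cap\ker A'$. So $\omega=\omega'$, contrary to the choice of $\omega'$. Thus (R1) holds after $A$ is replaced by $A'$.

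Also replace $\bar\omega$ by $\omega'$ in $w$, keeping the total weight below $b$. The equations (5) at $b$ and below $b$ then hold. Restore the equation at each ancestor $a$ of $b$ by a small change of one derivative $D_{y_a}G_\ell$, and at the root by a small change of $Df$. We have returned to $\mathcal K_0$.

Now add $\tau|y_b-\bar y_b|^2$ to all $G_\ell$ below $b$. This adds the same term to every member of $Z_b$, and so it adds $2\tau$ times the identity to the forms in (R2). Hence (R2) holds for all small $\tau\ne0$.

These changes do not affect a previously treated vertex $c$. Indeed, regularity at $c$ depends only on the functions below $c$, with all variables above $c$ held at their base values. Every term we added to those functions then vanishes.

At the root, move $w$ within the cone over the weight polytope so that it avoids all cones generated by $r$ or fewer $w^z$. Adjust $Df$ accordingly. By the injectivity noted in the proof of Lemma 8, this gives (N1). Adding $\tau|x-\bar x|^2$ to $f$ gives (N2). □

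The complement of a dense semialgebraic subset of $\mathcal K_0$ has smaller dimension. Its projection to $\mathcal J$ therefore has codimension greater than $N$, and Lemma 12 applies once more.

Intersect the residual sets for all shapes. The result is dense by Baire's theorem. Since $C^\infty$-data are $C^d$-dense and $\mathcal A$ is open, $\mathcal Y$ is dense in $\mathcal A$.

### 3.2 Proof of openness

Fix data in $\mathcal Y$ and a point $\bar x$. Let $\theta$ stand for a perturbation that keeps the radii valid and is $C^2$-small on the compact set of positions lying over the closed unit ball around $\bar x$.

By Lemma 4(iv), the sets $V$ stay away from the origin for small $\theta$ and $x$ near $\bar x$. The same lemma then shows that limits of KKT points are KKT points. So, if $\bar x$ is not a KKT point, the perturbed problems have none nearby. If $\bar x$ is a KKT point with $\psi_\Phi(\bar x)>0$, the implicit function theorem gives exactly one nearby, and it is nondegenerate.

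Now let $\bar x$ be a KKT point with $\psi_\Phi(\bar x)=0$, and let $x$ be a nearby KKT point for $\theta$. By (N1) we have $Df(x)\ne0$. Lemma 10(ii) gives

$$Df(x)\in\operatorname{cone}\{Dz(x)\mid z\in I\},\qquad I:=\{z\in Z\mid z(x)=0\}.$$

The coefficients are bounded, because $0\notin\operatorname{conv}DZ$. As there are finitely many subfamilies, it follows for $(\theta,x)$ close enough that $Df(\bar x)\in\operatorname{cone}DI$ for the unperturbed data. By (∗), the point $x$ lies on the perturbed manifold $S$ and is a critical point of $f$ there. By (N2), there is exactly one such point $x(\theta)$ near $\bar x$.

Conversely, the Ansatz holds at $x(\theta)$ by Lemma 10(iii) and openness of LICQ. The positive coefficients in (∗) persist, so $x(\theta)$ is a KKT point. By LICQ its weights in (6) are unique and continuous in $\theta$, hence positive. Conditions (N1) and (N2) persist as well. Thus $x(\theta)$ is nondegenerate.

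Every $\bar x$ therefore has a neighborhood on which the properties defining $\mathcal Y$ survive all perturbations below some $C^2$-tolerance on a compact set. A locally finite covering of $\mathbb R^n$ combines these tolerances into a strong $C^2$-neighborhood.

### 3.3 Proof of assertions (i)–(iv)

ad (i): By (4), we have $\{\psi_\Phi>0\}\subset M\subset\{\psi_\Phi\ge0\}$. At a zero of $\psi_\Phi$, Lemma 4(ii) gives $0\notin\partial\psi_\Phi$, so this zero is not a local extremum. Hence $\overline M=\{\psi_\Phi\ge0\}$, with boundary $\{\psi_\Phi=0\}$.

At an interior minimizer $Df$ vanishes. At a minimizer $x$ on the boundary, Clarke's multiplier rule [3, Theorem 6.1.1] gives $\mu_0Df(x)\in\mu\,\partial\psi_\Phi(x)$ with $\mu_0,\mu\ge0$, not both zero. Here $\mu_0>0$, so $x$ is a KKT point by Lemma 4(ii).

ad (ii): This follows from the definition of $\mathcal Y$ and Lemmas 8 and 10(i).

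ad (iii): Isolation and persistence were shown in Sect. 3.2. The remaining claims are standard for interior points, so let $\bar x\in\partial\overline M$.

Each set in the union (3) satisfies MFCQ and contains $S$. At a local minimizer we therefore have, using (N2),

$$Df(\bar x)\in\operatorname{cone}DI\ \text{ for all } I\in\mathcal I,\qquad D^2(f|_S)(\bar x)\text{ is positive definite}. \tag{11}$$

Conversely, assume (11). By (∗), each $I$ contains $r+1$ constraints for which $\bar x$ satisfies linear independence, strict complementarity and the second order sufficient condition. Thus $f$ grows quadratically on each set in (3).

It remains to show that (6) has a nonsingular Jacobian. Write this system as $F(\xi,w,\theta)=0$, where the finite-dimensional parameter $\theta$ adds affine functions to $f$ near $\bar x$ and to each atom function near the position of each of its leaves. Since $w>0$, the derivative $D_\theta F$ is surjective.

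The point $x(\theta)$ and the positions in its tree come from the implicit function theorem, so they are $C^1$ in $\theta$. By LICQ, so are the weights. Differentiating $F=0$ gives $D_{(\xi,w)}F\cdot D_\theta(\xi,w)=-D_\theta F$. Hence the square matrix $D_{(\xi,w)}F$ is surjective.

ad (iv): We first show that $\psi_b=\max Z_b$ for all vertices below the root. This is clear for leaves. Suppose that it holds for a successor $b$ of an existential vertex. Then $\bar y_b$ locally maximizes every $z(\bar p,\cdot)$, $z\in Z_b$. So (R1) forces $\kappa=0$, and every singleton is a basis. The existential version of (10) gives $\max_y\psi_b=\max\widehat Z_b$, which completes the induction.

At the root, (10) now yields $\psi_\Phi=\min_b\max\widehat Z_b$. Thus each $I$ in (3) selects one member from each $\widehat Z_b$. At a local minimizer, (11) and (∗) require

$$|I|\ \ge\ r+1=\sum_b\big(\operatorname{rank}\widehat Z_b+1\big).$$

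Hence every $\widehat Z_b$ has rank zero, so its members coincide and one family $I$ suffices. Nondegeneracy follows from (∗) and (11). This completes the proof of Theorem 1. □

*Remark 14* By Assertion (iii), Newton's method for (6) converges locally superlinearly, and quadratically if $d\ge3$. By the proof of Lemma 8, a vertex with position in $\mathbb R^\nu$ has at most $\nu$ successors. So the size of (6) is bounded in terms of the formula and the dimensions.

## 4 Proofs of the counterexamples

### 4.1 Proof of Theorem 2

We construct six cones covering $\mathbb R^4$ and shift their walls. Modulo translations, the shifts that preserve the covering will form a nonconvex cone contained in an orthant. Consider the sign patterns

$$\begin{array}{lll}\sigma_1=(+,+,*,*),&\sigma_2=(-,+,+,*),&\sigma_3=(-,-,+,+),\\ \sigma_4=(+,-,*,+),&\sigma_5=(-,*,-,*),&\sigma_6=(*,-,*,-).\end{array}$$

For the sixteen entries $\sigma_{ik}\ne*$ put $l_{ik}:=\sigma_{ik}y_k+u_{ik}$, and let $P_i(u):=\{y\mid l_{ik}\ge0\text{ for all } k\}$. The cones $P_i(0)$ cover $\mathbb R^4$. Every open orthant except the negative one lies in exactly one of them.

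The table lists pairs of such orthants that differ only in the sign of $y_k$, together with the two cones containing them.

| $k$ | pairs of cones | orthants |
|---|---|---|
| 1 | 12, 15, 45, 34 | $(\pm,+,+,+),\ (\pm,+,-,+),\ (\pm,-,-,+),\ (\pm,-,+,+)$ |
| 2 | 14, 16, 26, 23 | $(+,\pm,+,+),\ (+,\pm,+,-),\ (-,\pm,+,-),\ (-,\pm,+,+)$ |
| 3 | 25, 35 | $(-,+,\pm,+),\ (-,-,\pm,+)$ |
| 4 | 36, 46 | $(-,-,+,\pm),\ (+,-,+,\pm)$ |

For each $k$, the pairs $ij$ form a spanning tree on the patterns that involve $y_k$. Hence the twelve sums $u_{ik}+u_{jk}$ are independent and determine $u$ up to a translation of $y$. Choose $u=u(x)$ linear in $x\in\mathbb R^{12}$ such that these sums are the coordinates of $x$. Then $(x,y)\mapsto(l_{ik})$ is a linear isomorphism. Put $f(x):=\sum_e x_e$.

If some $x_e<0$, the corresponding two polyhedra leave a gap in the coordinate $y_k$. Take $y_k$ in this gap and the other coordinates large, with the signs in the table. This point lies in no $P_i$. In particular, the covering fails whenever $x\ne0$ and $f(x)\le0$.

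Next consider the shifts

$$\begin{array}{ll}P_1:\ y_1\ge\alpha,\ y_2\ge\beta,&P_2:\ y_1\le\alpha,\ y_2\ge-\beta,\ y_3\ge0,\\ P_3:\ y_1\le-\alpha,\ y_2\le-\beta,\ y_3\ge0,\ y_4\ge0,\quad&P_4:\ y_1\ge-\alpha,\ y_2\le\beta,\ y_4\ge0,\\ P_5:\ y_1\le1,\ y_3\le0,&P_6:\ y_2\le1,\ y_4\le0.\end{array}$$

For $(\alpha,\beta)=(1,0)$ and $(0,-1)$ they cover $\mathbb R^4$, as one checks for each sign of $y_3$ and $y_4$. For the midpoint $(\frac12,-\frac12)$, the point $(0,0,1,1)$ violates an inequality of each $P_i$ by at least $\frac12$. Increase all $u_{ik}$ by $\frac1{10}$, and denote the three resulting values of $x$ by $x^+$, $x^-$ and $x^0=(x^++x^-)/2$.

We widen the cones slightly by putting

$$a_{ik}:=l_{ik}+\varepsilon\sum_{k'}l_{ik'},\qquad\phi(x,y):=\max_i\min_ka_{ik}(x,y).$$

For small $\varepsilon>0$ the map $(x,y)\mapsto(a_{ik})$ is still an isomorphism. By compactness, there are $c,R>0$ and a bounded open neighborhood $\mathcal N$ of $\{x^0\}\cup\{|x|=1,\ f(x)\le0\}$ with

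$$\min_{|y|\le R}\phi(x,y)\le-c\qquad(x\in\mathcal N). \tag{12}$$

We also have $\phi(0,y)>0$ for $y\ne0$. Otherwise, no cone $P_i(0)$ containing $y$ would involve a nonzero coordinate of $y$. These cones cover a neighborhood of $y$ and would be invariant under translation by $y$, so they would cover $\mathbb R^4$. But a covering needs all six cones, and together they involve every coordinate.

Since $\phi(x^\pm,\cdot)\ge\frac1{10}$, homogeneity now gives, after decreasing $c$,

$$\phi(\tau x^\pm,y)\ge c\,(\tau+|y|)\qquad(\tau\ge0). \tag{13}$$

To obtain the form (1), call the existential variable $t$ and let it range over $[\frac34,\frac{27}4]$. Let $y$ range over a small ball around the origin. Put $g_0:=\sin2\pi t$, and choose smooth $g_1,\dots,g_4$ with

$$g_k=a_{ik}(x,y)-(t-i)\quad\text{for } t\in[i-\tfrac18,\,i+\tfrac58],\ \ i=1,\dots,6.$$

Here we use the constant $1$ in place of $a_{ik}$ if $\sigma_{ik}=*$.

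Consider $C^1$-close data, marked by a tilde, and $(x,y)$ in a fixed small neighborhood of the origin. Any feasible $t$ is close to one of $1,\dots,6$. Near $i$, the function $\tilde g_0$ increases in $t$ and has a unique zero $t_i(x,y)$, while the other $\tilde g_k$ decrease. So a feasible $t$ exists exactly when

$$\tilde\phi:=\max_i\min_k\tilde a_{ik}\ge0,\qquad\text{where }\ \tilde a_{ik}(x,y):=\tilde g_k(x,y,t_i(x,y)).$$

The sixteen functions $\tilde a_{ik}$ are $C^1$-close to the $a_{ik}$. They therefore have a common zero $(\bar x,\bar y)$ near the origin, and

$$|\tilde\phi(\bar x+x,\bar y+y)-\phi(x,y)|\le\delta\,(|x|+|y|)$$

with $\delta$ as small as we wish.

By (13), $\bar x+\tau x^\pm\in M$ for small $\tau\ge0$. By (12), the open set $\{\bar x+\tau x\mid x\in\mathcal N,\ 0<\tau<\tau_0\}$ misses $\overline M$ for small $\tau_0$. On unit vectors outside $\mathcal N$, the function $f$ has a positive lower bound. Hence $\bar x$ is a strict local minimizer of $\tilde f$. The tangent cone contains $x^+$ and $x^-$, but not their midpoint. □

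### 4.2 Proof of Theorem 3

We use a quadratic system whose solution rays are the vertices of a cube, and a polyhedral cone that narrowly misses all of them. Such polyhedra are familiar from cutting plane theory as lattice-free sets.

*The model.* Let $\tau^0:=(1,\dots,1)\in\{\pm1\}^{11}$. For $i=1,\dots,11$, let $\tau^i$ have entries $-1$ exactly at the positions $i,i+1,i+3$ modulo 11. These twelve vectors have pairwise Hamming distance at least three. The vectors $(1,\tau^i)$ span $\mathbb R^{12}$, since $1+\zeta+\zeta^3\ne0$ for every eleventh root of unity $\zeta$.

Partition the cube $\{\pm1\}^{11}$ into the following Hamming balls:

- the twelve balls of radius one around the $\tau^i$;
- the ball of radius six around $-\tau^0$, which consists of the vectors with at least five negative entries;
- a ball of radius zero for each remaining vertex.

Write $y=(y_0,\dots,y_{11})$. For a ball $B$ with center $\tau$ and radius $\varrho$ put $\alpha_B(y):=\sum_{j\ge1}\tau_jy_j-(11-2\varrho)y_0$. For vertices $\sigma$ we then have

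$$\alpha_B(1,\sigma)=2\big(\varrho-\operatorname{dist}(\tau,\sigma)\big). \tag{14}$$

Call $\sigma\in B$ a *boundary vertex* if this number is zero.

The decision variable is $x=(L,b,v)$. Here $b=(b_B)$, $v\in\mathbb R^{11}$, and $L$ consists of linear forms $L_j(y)=\sum_{i=0}^{11}L_{ji}y_i$, $j=1,\dots,11$, with $L_{jj}=0$ and $L_{1,0}=0$. Define

$$h_j(x,y):=y_j^2-y_0^2-L_j(y)-v_j,\qquad g_B(x,y):=\alpha_B(y)+\varepsilon y_0+b_B.$$

One of the $g_B$ serves as $g_0$. The others, together with $|y|^2-1\le0$ and $h=0$, describe $Y(x)$. A point $x$ is infeasible if the system

$$h(x,y)=0,\qquad g_B(x,y)<0\ \text{ for all } B \tag{15}$$

has a small solution $y$. For a boundary vertex $\sigma$ of the ball $B$ with center $\tau$ put

$$\gamma_\sigma(x):=b_B+\tfrac12\sum_j\tau_j\sigma_jL_j(1,\sigma),$$

and let $\gamma$ be the sum of all $\gamma_\sigma$.

**Lemma 15** *Let $\varepsilon=0$. If $x\ne0$ and $\gamma(x)\le0$, then (15) has a solution at which $D_yh$ is surjective.*

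*Proof* Let $\sigma$ be a boundary vertex of $B$. The implicit function theorem, applied in the variables $y/t$ and $1/t$, gives solutions of $h=0$ for large $t$ with

$$y_0=t,\qquad y_j=\sigma_j\big(t+\tfrac12L_j(1,\sigma)\big)+O(1/t).$$

Along this branch $D_yh$ is surjective and $g_B\to\gamma_\sigma(x)$. By (14), all other $g_{B'}$ tend to $-\infty$. It suffices to find $\sigma$ for which $g_B$ is eventually negative.

*Case 1* ($(L,b)\ne0$) Since $\gamma(x)\le0$, it is enough to show that not all $\gamma_\sigma(x)$ vanish. Suppose that they do, and put $S_i:=\sum_jL_{ji}$. Let $\tau$ be one of $\tau^0,\dots,\tau^{11}$, and obtain $\sigma$ by changing its $i$-th sign. Then

$$\sum_j\tau_j\sigma_jL_j(1,\sigma)=\sum_jL_j(1,\tau)-2\big(L_i(1,\tau)+S_i\tau_i\big).$$

So $L_i(1,\tau)+S_i\tau_i$ is independent of $i$. Because the vectors $(1,\tau)$ span $\mathbb R^{12}$, the linear form $\mu(y):=L_i(y)+S_iy_i$ is independent of $i$.

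For $j\ge1$, comparing coefficients gives $L_{ij}=\mu_j$ for $i\ne j$, and $S_j=\mu_j$. Hence $10\mu_j=\mu_j$, and $\mu_j=0$. Also $L_{i,0}=L_{1,0}=0$. Thus $L=0$, and then $b=0$, a contradiction.

*Case 2* ($(L,b)=0$, $v\ne0$) Now $y_j=\sigma_j\sqrt{t^2+v_j}$, and

$$g_B=\frac1{2t}\sum_j\tau_j\sigma_jv_j+O(t^{-3}).$$

Suppose that the sum is nonnegative for all boundary vertices. A ball of radius one gives $\sum_jv_j\ge2v_i$ for all $i$, and summing over $i$ yields $\sum_jv_j\ge0$. Averaging over the boundary of the ball of radius six gives $-\frac1{11}\sum_jv_j\ge0$. Hence $\sum_jv_j=0$ and all $v_i\le0$. So $v=0$, a contradiction. □

Put $\|x\|:=|(L,b)|+|v|^{1/2}$. System (15) is invariant under the scaling $(L,b,v,y)\mapsto(tL,tb,t^2v,ty)$, $t>0$, which multiplies $\|x\|$ and $\gamma(x)$ by $t$. Lemma 15, the implicit function theorem and compactness provide $\varepsilon\in(0,1)$ and $c,\delta,R>0$ with the following property.

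**(P)** If $\|x\|=1$ and $\gamma(x)\le c$, then (15) has a solution with $|y|\le R$. This remains true after any perturbation of its functions of $C^1$-norm at most $\delta$ on that ball.

Fix this $\varepsilon$. For $x=0$, the solutions of $h=0$ are the points $t(1,\sigma)$. By (14), for $t>0$ the ball containing $\sigma$ has $g_B>0$, and for $t<0$ every other ball has $g_B>0$. By homogeneity there is $c'>0$ with

$$\max\Big\{\frac{|h(0,y)|}{|y|^2},\ \max_B\frac{g_B(0,y)}{|y|}\Big\}\ge c'\qquad(y\ne0). \tag{16}$$

Finally, choose a linear objective $f$ with $|Df-D\gamma|\le c/4$ and $D_Lf\ne0$.

*Perturbed data.* Let $\tilde f,\tilde h,\tilde g$ be $C^2$-close to the model, where $\tilde g$ denotes the vector of the $\tilde g_B$. For $|x|\le1$, the twelve equations $\partial_{y_j}\tilde h_j=0$, $j=1,\dots,11$, and $\partial_{y_0}\tilde h_1=0$ have a solution $y(x)$ that is $C^1$-close to zero. Put

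$$\Theta(x):=(-D_y\tilde h,\ \tilde g,\ -\tilde h)\big(x,y(x)\big).$$

This map takes values in the space of triples $(L,b,v)$, and it is $C^1$-close to the identity. Let $\bar x$ be its zero, and put $\bar y:=y(\bar x)$. Assertion (i) holds by construction. Taylor's formula gives

$$\tilde h(x,y(x)+\eta)=h(\Theta(x),\eta)+E(\eta),\qquad\tilde g(x,y(x)+\eta)=g(\Theta(x),\eta)+E'(\eta). \tag{17}$$

Here $E(0)$, $DE(0)$ and $E'(0)$ vanish, while $D^2E$ and $DE'$ are uniformly small.

By (16) and (17), $\bar y$ is the only point of $Y(\bar x)$ with $\tilde g_0\le0$, and $\tilde g_0(\bar x,\bar y)=0$. Hence $\bar x$ is feasible and has the single active index $\bar y$.

Let $x\ne\bar x$ be close to $\bar x$, and put $t:=\|\Theta(x)\|$. The rescaled remainders $t^{-2}E(t\,\cdot)$ and $t^{-1}E'(t\,\cdot)$ have $C^1$-norm at most $\delta$ on the ball of radius $R$. By (P), $x$ is infeasible if $\gamma(\Theta(x))\le ct$. Consequently,

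$$\gamma(\Theta(x))\ge c\,\|\Theta(x)\|\qquad\text{for all } x\in\overline M\text{ near }\bar x. \tag{18}$$

The derivative of $\tilde f\circ\Theta^{-1}$ differs from $D\gamma$ by at most $c/2$, and $|\Theta|\le\|\Theta\|$ near $\bar x$. So (18) gives $\tilde f(x)-\tilde f(\bar x)\ge\frac c2\|\Theta(x)\|$, and $\bar x$ is a strict local minimizer.

By (18), the $v$-component of $\Theta(x)$ is $O(|x-\bar x|^2)$ on $\overline M$. Hence the tangent cone lies in a subspace of codimension eleven. A description as in Theorem 1(ii) would give it interior points. This proves (iii).

At the origin of the model, the gradients $D_xh_j$ and $D_xg_B$ are, up to sign, the coordinate functionals of $v$ and $b$. Together with $Df$ they are linearly independent, because $D_Lf\ne0$. Linear independence persists at $(\bar x,\bar y)$ for the perturbed data, which proves (ii). □

*Remark 16* We have not tried to minimize the dimensions in Theorems 2 and 3. In particular, we do not know the least number of lower level equations for which the KKT condition can fail at a local minimizer on an open set of data.
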